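# When Do the Negative Weights of Variance-Based Regularization Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing the between-domain standard deviation of the risk amounts to group distributionally robust optimization (group DRO) with signed domain weights. The negative weights make the objective non-convex, and known equivalences with ordinary group DRO need a small penalty. We ask whether these weights still matter at the minimizer. For cross-entropy classifiers with free output biases, the answer depends on which classes occur in which domains. We give an explicit constant $\kappa$ that is both the worst-case ratio between the two optimal values and, unless P = NP, the best polynomial-time approximation factor for variance-regularized logistic regression. If each domain has a class of its own, or if the domains differ by label shift, then $\kappa=1$ at every penalty, and the two objectives have the same minimizers for any architecture. We also find the exact penalty at which spurious local minima can appear. It can lie strictly between the loss of convexity and the onset of NP-hardness.

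## 1 Introduction

Several domain generalization methods ask a model to have similar risks on all training domains. Consider $n\ge2$ domains and $K\ge2$ classes, each of which occurs in the data. Domain $i$ has $m_i$ points, the total sample size is $m$, and $\hat q_i=m_i/m$. A score function $s:\mathcal X\to\mathbb R^K$ is evaluated by the cross-entropy $\ell(v,k)=\log\sum_l e^{v_l}-v_k$, and $\hat R_i(s)$ is its average loss on domain $i$. Building on risk extrapolation [12] and risk variance penalization [17], the authors of [2] propose to minimize

$$\mathcal L(s)=\hat R(s)+\lambda\sqrt{\hat V_{out}(s)},\qquad \hat R=\sum_i\hat q_i\hat R_i,\qquad \hat V_{out}=\sum_i\hat q_i(\hat R_i-\hat R)^2. \tag{1}$$

This is the maximum of $\sum_iq_i\hat R_i(s)$ over the signed $\chi^2$ ball

$$\mathcal Q=\Big\{q\in\mathbb R^n:\ \sum_iq_i=1,\ \sum_i\frac{(q_i-\hat q_i)^2}{\hat q_i}\le\lambda^2\Big\}.$$

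Keeping only the nonnegative weights gives a group DRO objective [15], which is convex in $s$:

$$\mathcal L_+(s)=\max_{q\in\mathcal Q,\ q\ge0}\ \sum_iq_i\hat R_i(s). \tag{2}$$

At the sample level, Duchi and Namkoong [7] use (2) as a convex surrogate for sample variance penalization [13]. Their equivalence theorem and its domain-level versions [2, 17] compare the objectives at each score function, and require a radius that is small relative to the variance of the risks. Outside that range, [2] describes (1) as intractable and leaves open how to minimize it.

Some related problems are understood. Ahmed [1] proves NP-hardness for mean-variance stochastic programs, and Gu et al. [10] prove it for invariant causal prediction. Khalili et al. [11] solve a loss-equalization problem for two groups, assuming that each group's own best model favors that group. Wang et al. [16] show that stationary points of negative-weight DRO are globally optimal for least squares, under a linear causal model and identification conditions on the interventions. To our knowledge, no earlier work determines the approximability of (1) or relates it to the labels.

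Two of the ingredients of [2] are the negative weights and an example in which the domains are the classes. They interact, because a classifier can raise the risk of a class by lowering one output bias. This leads to our question: *once the biases are optimized, which arrangements of classes among domains still let the negative weights matter?*

Call a class **private** if it occurs in exactly one domain, and **shared** otherwise. Put $\lambda_i=\sqrt{m_i/(m-m_i)}$ and, with $\min\emptyset=\infty$,

$$\lambda_{\rm cvx}=\min_i\lambda_i\quad\le\quad\lambda_{\rm loc}=\min_{i\text{ has a shared class}}\lambda_i\quad\le\quad\lambda_{\rm opt}=\min_{i\text{ has no private class}}\lambda_i.$$

We prove the following.

- Convexity can fail exactly when $\lambda>\lambda_{\rm cvx}$. For affine models, spurious local minima can occur exactly when $\lambda>\lambda_{\rm loc}$.
- For $\lambda\le\lambda_{\rm opt}$, the objectives (1) and (2) have the same global minimizers in every model with free biases. For logistic regression, (1) can then be minimized in polynomial time.
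- For $\lambda>\lambda_{\rm opt}$, the problem is NP-hard, and we determine its exact approximation factor. Group DRO followed by a bias correction attains this factor.

Section 4 extends these results to arbitrary convex uncertainty regions and to domains that share sub-populations.

## 2 Preliminaries

Section 2.1 recalls when negative weights are available. Section 2.2 explains how the biases can remove them.

### 2.1 Large penalties create negative weights

Let $r\in\mathbb R^n$ have mean $\bar r$ and variance $v>0$ under $\hat q$. As in [2, 7], the Cauchy–Schwarz inequality gives $\max_{q\in\mathcal Q}q\cdot r=\bar r+\lambda\sqrt v$, attained at $q_i=\hat q_i\big(1+\lambda(r_i-\bar r)/\sqrt v\big)$. Taking $r$ to be the indicator of a nonempty set $S$ of domains, we get

$$\max_{q\in\mathcal Q}\sum_{i\in S}q_i=\hat q(S)+\lambda\sqrt{\hat q(S)(1-\hat q(S))}, \tag{3}$$

with a maximizer that is positive on $S$. For a proper subset $S$, this exceeds $1$ exactly when $\lambda^2>(1-\hat q(S))/\hat q(S)$. Hence domain $i$ can receive a negative weight if and only if $\lambda>\lambda_i$. In that case all the other weights can be chosen positive.

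### 2.2 Free biases remove negative weights

Write $s+b$ for the score function shifted by a bias $b\in\mathbb R^K$, and $p$ for its softmax output. Let $Y$ be a nonempty proper set of classes and $p_Y=\sum_{l\in Y}p_l$. Then

$$\frac{d}{dt}\,\ell\big(s(x)+b-t\mathbf 1_Y,\,k\big)\Big|_{t=0}=\begin{cases}1-p_Y(x)>0,&k\in Y,\\ -p_Y(x)<0,&k\notin Y.\end{cases} \tag{4}$$

Lowering the biases of some classes raises their losses and lowers all other losses.

**Classes as domains.** Suppose domain $k$ is class $k$, and let $C_{kl}$ be the average of $p_l$ over class $k$. The gradient of $\sum_kq_k\hat R_k$ in $b$ is $C^\top q-q$. Since $C$ is a positive stochastic matrix and $\sum_kq_k=1$, the gradient vanishes only if $q$ is the stationary distribution of $C$. By the Perron–Frobenius theorem, $q$ is then positive, however large $\lambda$ is.

Bias adjustment and DRO are established tools for label shift [14, 18]. The sign pattern (4) is the substitutes property of demand theory. We borrow two arguments from that subject: the fixed-point construction of Arrow and Debreu [5], and the injectivity argument for demand systems [6].

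## 3 Variance-Based Regularization with Free Biases

A **model** is a family $\{s_\theta+b:\theta\in\Theta,\ b\in\mathbb R^K\}$, where $\Theta$ is a subset of a Euclidean space and $s_\theta(x)$ is continuous in $\theta$. Neural networks with an output bias are examples. A model is **affine** if $\Theta$ is convex and $s_\theta(x)$ is affine in $\theta$.

### 3.1 Approximation

A set of domains is **covering** if every class occurs in at least one of its members. Define

$$\kappa=\max_{S\text{ covering}}\Big\{\hat q(S)+\lambda\sqrt{\hat q(S)(1-\hat q(S))}\Big\}. \tag{5}$$

Supersets of covering sets are covering, and the complement of $\{i\}$ is covering exactly when domain $i$ has no private class. By Section 2.1, $\kappa=1$ if and only if $\lambda\le\lambda_{\rm opt}$.

**Theorem 1.** *Every score function satisfies*

$$\min_b\mathcal L(s+b)\le\kappa\,\mathcal L_+(s).$$

*Hence $\inf\mathcal L_+\le\inf\mathcal L\le\kappa\inf\mathcal L_+$ in every model. No smaller constant is valid for all data with the given domain and class proportions, even for linear scores. If $\kappa=1$, then $\mathcal L$ and $\mathcal L_+$ have the same global minimizers in every model.*

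**Sketch of Proof.** We lower the bias of any class whose points all carry negative weight. This changes the worst-case weights, so we take a fixed point. At the fixed point, no positively weighted point has a larger loss than before, and the domains with nonnegative weight form a covering set. Appendix A gives the full proof. $\square$

The same constant governs computation. Consider logistic regression, $s(x)=Wx+b$, on rational inputs. The entries of $W$ and of the inputs are bounded in absolute value by a given number $B$. Let OPT be the minimum of $\mathcal L$.

**Theorem 2.** *Fix $n$, $K$, a rational $\lambda$, and the proportion of the sample in each domain–class pair.*

*(i) A solution with $\mathcal L\le\kappa\,\mathrm{OPT}+\epsilon$ can be computed in time polynomial in the input length, $B$ and $1/\epsilon$.*

*(ii) For every $1\le c<\kappa$ there is a constant $\tau>0$ such that distinguishing $\mathrm{OPT}\le\tau$ from $\mathrm{OPT}>c\tau$ is NP-hard. This holds with $B$ polynomial in the input length, and also with $W$ unconstrained.*

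*(iii) On instances with $\kappa=1$, part (i) remains true when $n$, $K$, $\lambda$ and the proportions are part of the input.*

The proof is in Appendix B.

**Every domain has a private class.** Then $\kappa=1$ for all $\lambda$. The negative weights change neither the optimal value nor the optimal classifier. At the optimum, extrapolating the risks adds nothing to group DRO.

**Every domain contains every class.** Then all nonempty sets are covering and the three thresholds coincide. For two equal domains, $\kappa=\max\{1,(1+\lambda)/2\}$. For $n$ equal domains, $\kappa\to(1+\sqrt{1+\lambda^2})/2$ as $n\to\infty$.

### 3.2 Optimization

A point of an affine model is **stationary** if, for some $q\in\mathcal Q$ attaining the maximum there, no feasible direction decreases $\sum_iq_i\hat R_i$ to first order.

**Theorem 3.** *Fix the domain and class proportions.*

*(i) $\mathcal L$ is convex for all data and all affine models if and only if $\lambda\le\lambda_{\rm cvx}$.*

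*(ii) If $\lambda\le\lambda_{\rm loc}$, then $\mathcal L$ and $\mathcal L_+$ have the same local minimizers in every model. In an affine model, every local minimizer and every stationary point of $\mathcal L$ is a global minimizer.*

*(iii) If $\lambda>\lambda_{\rm loc}$, there are data and an affine model with $\Theta=\mathbb R$ for which $\mathcal L$ has a local minimizer that is not global.*

The proof is in Appendix C.

**All four regimes occur.** Take three domains with label sets $\{1\}$, $\{2,3\}$, $\{3\}$ and $\hat q=(0.1,0.2,0.7)$. For affine models, the objective is convex up to $\lambda=1/3$ and has no spurious local minima up to $\lambda=1/2$. Between $1/2$ and $\sqrt{7/3}$ it can have spurious local minima, yet the convex problem (2) still finds its global minimizer. Beyond $\sqrt{7/3}$ it is NP-hard.

With private classes, we can also handle penalties other than the square root. Call $u=(\hat R_i-\hat R)_{i\le n}$ the **risk profile**, so that $\hat q\cdot u=0$ and $\hat V_{out}=\sum_i\hat q_iu_i^2$.

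**Theorem 4.** *Suppose every domain has a private class. For every $\theta$ and every $u$ with $\hat q\cdot u=0$, some bias gives $s_\theta+b$ the profile $u$. Let $\Gamma(\theta,u)$ be the least value of $\hat R$ among these biases. In an affine model, $\Gamma$ is jointly convex. If the domains are the classes, the bias is unique up to an additive constant.*

The proof is in Appendix D. For any convex $\Omega$, minimizing $\hat R+\Omega(u)$ thus becomes the convex problem of minimizing $\Gamma(\theta,u)+\Omega(u)$. This covers V-REx [12], the constraint $\hat V_{out}\le c$ suggested by the ANOVA discussion in [2], and exact equality of the risks. When the domains are the classes, the reduction is a change of variables that does not depend on the penalty.

## 4 General Version

Let $G$ be a finite set of **cells**, partitioned into nonempty sets $G_1,\dots,G_K$. A cell $g\in G_k$ is a sub-population of class $k$. It has a finitely supported input distribution $P_g$ and risk $R_g(s)=\mathbb E_{P_g}\ell(s(x),k)$.

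Let $U\subset\{\mu\in\mathbb R^G:\sum_g\mu_g=1\}$ be a compact convex set containing a strictly positive anchor $\mu^0$, and let $U_+=\{\mu\in U:\mu\ge0\}$. We redefine

$$\mathcal L(s)=\max_{\mu\in U}\mu\cdot R(s),\qquad\mathcal L_+(s)=\max_{\mu\in U_+}\mu\cdot R(s).$$

A vector $\mu$ is **covering** if every class has a cell of positive weight. It **splits** a class if that class has both a cell of positive weight and a cell of negative weight. Set

$$\gamma(\mu)=\min\{c\ge0:\ \mu\le c\nu\text{ for some }\nu\in U_+\},\qquad\kappa=\sup_{\mu\in U\text{ covering}}\gamma(\mu). \tag{6}$$

Summing coordinates shows that $\gamma(\mu)\ge1$ on $U$, with equality exactly when $\mu\ge0$. So $\kappa=1$ if and only if every covering $\mu\in U$ is nonnegative.

For the computational statements, the cells and $U$ are fixed and the $P_g$ are the input. We assume that linear functions can be maximized over $U$ and $U_+$ in time polynomial in the input length and the number of bits of precision.

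**Theorem 5.** *Theorem 1 and Theorem 2(i)–(ii) hold in this setting with $\kappa$ given by (6). Theorem 3 holds with the condition $\lambda\le\lambda_{\rm cvx}$ replaced by $U=U_+$, and the condition $\lambda\le\lambda_{\rm loc}$ replaced by "no $\mu\in U$ splits a class".*

Appendices A–C are written in this generality and prove Theorem 5.

**Recovering Section 3.** Let $m_{ik}$ count the points of class $k$ in domain $i$. The cells are the pairs $(i,k)$ with $m_{ik}>0$, and $\mu_{ik}=q_im_{ik}/m_i$ for $q\in\mathcal Q$. Write $q_+$ for the positive part of $q$. Then $\gamma(\mu)=\|q_+\|_1$. The lower bound follows by summing the positive coordinates. For the upper bound, $q'=q_+/\|q_+\|_1$ lies in $\mathcal Q$, because

$$\sum_i(q'_i)^2/\hat q_i\le\sum_iq_i^2/\hat q_i\le1+\lambda^2.$$

If $\mu$ is covering, then $S=\{i:q_i>0\}$ is covering and $\|q_+\|_1$ is at most (3). Conversely, for covering $S$, the maximizer in (3) is covering and has $\|q_+\|_1$ at least (3). So (6) equals (5). By Section 2.1, $U=U_+$ exactly when $\lambda\le\lambda_{\rm cvx}$, and some class can be split exactly when $\lambda>\lambda_{\rm loc}$.

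**Other regions.** The identity $\gamma=\|q_+\|_1$ holds by the same argument for every region $\mathcal Q_{\alpha,\rho}(q_0)$ of [2] with $\alpha\le0$ and $q_0>0$. These are $\chi^2$ balls around $q_0$ with the added constraint $q_i\ge\alpha$. For example, if every domain contains every class, minimax risk extrapolation [12] has $\kappa=1+(n-1)|\alpha|$.

**Label shift.** Let domain $i$ mix the cells in proportions $A_{ig}$, where $A$ has no zero column, and take $U=A^\top\mathcal Q$. Label shift means that columns of $A$ belonging to the same class are proportional.

*This is the only pattern with no spurious local minima for all $\lambda$, all data and all affine models.* Proportional columns always receive weights of the same sign, so no class is split and $\kappa=1$. If two columns of one class are not proportional, an open set of $q\in\mathbb R^n$ gives them opposite signs. Choose such a $q$ with nonzero sum and divide by the sum. The resulting vector splits the class and lies in $\mathcal Q$ for large $\lambda$.

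To apply this to a sample, the points of each class should be pooled across domains into a single cell.

**Spurious correlation.** The Colored MNIST pattern [3] has two balanced classes and two equal domains, in which color disagrees with the label with probabilities $0.1$ and $0.2$. Each class has two cells, with weights $(1-\xi)/2$ and $\xi/2$, where $|\xi-0.15|\le0.05\lambda$. Formula (6) gives

$$\kappa=\max\{1,\ (17+\lambda)/20\}.$$

Worst-case hardness starts beyond $\lambda=3$. The region contains a distribution with uninformative color only when $\lambda\ge7$.

## 5 Conclusion

For cross-entropy classifiers, the placement of classes among domains determines whether negative weights affect the optimum of a variance penalty. It also determines exactly how well that optimum can be approximated in polynomial time. Our negative results are worst-case over inputs, so they do not show that any particular benchmark is hard. Our landscape result gives no convergence rate for gradient descent.

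## A Proof of Theorem 1

We use the setting of Section 4. Write

$$\operatorname{sp}(v)=\max_lv_l-\min_lv_l,\qquad\pi=\min_k\sum_{g\in G_k}\mu^0_g>0,$$

and let $B_s$ be the largest value of $\operatorname{sp}(s(x))$ on the data.

**Step 1. Dependence on the bias.** Losses are nonnegative, and $\ell(s(x)+b,k)\ge\max_lb_l-b_k-B_s$. Applying this to a class with the smallest bias gives

$$\mathcal L(s+b)\ge\mathcal L_+(s+b)\ge\mu^0\cdot R(s+b)\ge\pi\big(\operatorname{sp}(b)-B_s\big). \tag{7}$$

Adding a constant to all biases changes nothing, so both objectives attain their minimum in $b$.

The second derivative of $\ell(s(x)+b,k)$ in a direction $v$ is

$$\operatorname{Var}_{l\sim p}(v_l)\ \ge\ \frac{\min_lp_l}{2}\operatorname{sp}(v)^2\ \ge\ \frac{e^{-B_s-\operatorname{sp}(b)}}{2K}\operatorname{sp}(v)^2. \tag{8}$$

Convex combinations and maxima preserve a common modulus of strong convexity. Hence $\mathcal L_+(s+\cdot)$ has a unique minimizer $b^*(s)$ with $b_K=0$. Since $\mathcal L_+(s)\le B_s+\log K$, inequality (7) gives

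$$\operatorname{sp}(b^*(s))\le B_s+(B_s+\log K)/\pi. \tag{9}$$

**Step 2. A fixed point.** Put

$$C_0=\max_{\mu\in U,\,g}\frac{\mu_g}{\mu^0_g},\qquad T=B_s+1+\frac{C_0\mathcal L_+(s)}{\pi},\qquad a_k(\mu)=\max_{g\in G_k}\mu_g.$$

On the compact convex set $[-T,0]^K\times U$, consider the correspondence

$$(b,\mu)\ \mapsto\ \operatorname*{arg\,max}_{b'\in[-T,0]^K}\sum_ka_k(\mu)b'_k\ \times\ \operatorname*{arg\,max}_{\mu'\in U}\mu'\cdot R(s+b).$$

Its values are nonempty and convex, and its graph is closed. By Kakutani's theorem it has a fixed point $(b,\mu)$. At this point $\mathcal L(s+b)=\mu\cdot R(s+b)$. Moreover, $b_k=0$ if $a_k(\mu)>0$, and $b_k=-T$ if $a_k(\mu)<0$.

Suppose $g\in G_k$ and $\mu_g>0$. Then $b_k=0$ and all other biases are nonpositive, so $R_g(s+b)\le R_g(s)$. Dropping the terms with negative weight gives

$$\mathcal L(s+b)\le\mu_+\cdot R(s). \tag{10}$$

The right side is at most $C_0\,\mu^0\cdot R(s)\le C_0\mathcal L_+(s)$, so (7) yields $\operatorname{sp}(b)<T$. Some weight is positive, so some bias is zero. Therefore no bias equals $-T$, and $a_k(\mu)\ge0$ for every $k$.

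It follows that $\mu^t=(1-t)\mu+t\mu^0$ is covering for $0<t\le1$. By (6), $(\mu^t)_+\le\kappa\nu$ for some $\nu\in U_+$, and so $(\mu^t)_+\cdot R(s)\le\kappa\mathcal L_+(s)$. Letting $t\to0$ and using (10) proves the inequality.

**Step 3. The minimizers.** Let $\kappa=1$. Apply Step 2 to $s+b^*(s)$ and use $\mathcal L\ge\mathcal L_+$. This shows that the two objectives have the same minimum in $b$. A minimizer of $\mathcal L(s+\cdot)$ then also minimizes $\mathcal L_+(s+\cdot)$, so it equals $b^*(s)$ up to a constant. Thus, for each $\theta$, the objectives have the same optimal biases and the same optimal value. Their global minimizers coincide.

The sharpness of $\kappa$ is proved in Step 6 of Appendix B. $\square$

## B Proof of Theorem 2

We use two published results.

- A convex function that can be evaluated in polynomial time to any number of bits can be minimized over a box, to accuracy $\eta$, in time polynomial in the description length and $\log(1/\eta)$ [9].
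- For each fixed $\beta>0$, the following problem is NP-hard [4, 8]. Given a graph and an integer $t\ge1$, distinguish the case that it has an independent set of size $t$ (YES) from the case that all its independent sets have size at most $\beta t$ (NO).

**Step 1. The algorithms.** In input dimension $d$, the score $s(x)=Wx$ has $B_s\le2dB^2$. By (9), we can restrict $b$ to a box of polynomial width with $b_K=0$. Convex minimization then finds $s_1=W_1x+b_1$ with

$$\mathcal L_+(s_1)\le\min\mathcal L_++\frac{\epsilon}{2\kappa}\le\mathrm{OPT}+\frac{\epsilon}{2\kappa}.$$

By Appendix A, some $b\in[-T,0]^K$ satisfies $\mathcal L(s_1+b)\le\kappa\,\mathrm{OPT}+\epsilon/2$, where $T$ is polynomially bounded. The function $\mathcal L$ is $2\max_{\mu\in U}\|\mu\|_1$-Lipschitz in $b$ for the sup norm. Since $K$ is fixed, searching a grid of polynomial size proves (i).

For (iii), we have $1/\pi\le m$ and $\|\mu\|_1\le\sqrt{1+\lambda^2}$. The inner maximization in (2) is a convex program of polynomial size. Replace the grid search by minimization of $\mathcal L_+(W_1x+b)$ over the bias box. By (8), this function has a modulus of strong convexity $\zeta$ with $\log(1/\zeta)$ polynomially bounded. We can therefore locate $b^*(W_1x)$ to distance $\epsilon/(4\sqrt{1+\lambda^2})$ in polynomial time. Since $\mathcal L=\mathcal L_+$ at that bias, the Lipschitz bound proves (iii).

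**Step 2. A target risk vector.** We turn to (ii). Write $\sigma(r)=\max_{\nu\in U}\nu\cdot r$, and choose a covering $\mu\in U$ with $\gamma(\mu)>c$.

The closed convex set $cU-\mathbb R_+^G$ does not contain $\mu_+$, since $\mu_+\le c\nu$ would force $\nu\in U_+$ and $\gamma(\mu)\le c$. Separation gives $r\ge0$ with

$$\mu_+\cdot r>c\,\sigma(r). \tag{11}$$

By continuity and scaling, we may take the entries of $r$ to be positive integers. Let $G^+=\{g:\mu_g>0\}$ and $G^-=G\setminus G^+$. Every class has a cell in $G^+$.

Let $J$ be a large integer, $\beta=1/J$ and $L=\log J$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $J\to\infty$ and are uniform over graphs. We will force the risks on $G^+$ up to about $\beta Lr_g$. The risks on $G^-$ will be able to reach this level only in the YES case.

**Step 3. The instance.** Take a graph $(V,E)$ and an integer $t$ from the gap problem with parameter $\beta$. Adding vertices adjacent to all others leaves the independence number unchanged, so assume $N=|V|\ge Jt$. Put $H_g=r_g\beta N/t\ge1$.

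The input space has standard basis vectors $x_k$ for $k\le K$, and $x_{g,v}$ for $g\in G^-$ and $v\in V$. Let $\mathcal C_k$ consist of $x_k$ and, for each $g\in G^-\cap G_k$, the vectors

$$x_{g,v}+x_{g,w}-4x_k\quad(vw\in E),\qquad\qquad x_{g,v}+(H_g+1)x_k\quad(v\in V). \tag{12}$$

Set $\Lambda=J\max_k|\mathcal C_k|$.

For $g\in G^-$, let $P_g$ be uniform on $\{x_{g,v}:v\in V\}$. For $g\in G^+\cap G_k$, let $P_g$ put

- mass $\beta\lceil\sqrt L\rceil$ at the origin;
- mass $1/2$ at $x_k$;
- mass $\beta r_g/(K-1)$ at each $x_l$ with $l\ne k$;
- the remaining mass, at least $1/4$ for large $J$, uniformly on $\Lambda\mathcal C_k$.

For fixed $J$, all coordinates are polynomially bounded, and the masses have a polynomially bounded common denominator. Repeating points therefore gives an unweighted sample of polynomial size with any prescribed rational cell proportions.

**Step 4. The YES case.** Let $I$ be an independent set of size $t$, and let $\mathbf 1_k$ be the $k$-th basis vector of $\mathbb R^K$. Set $b=0$ and $Wx_k=L\mathbf 1_k$. For $g\in G^-\cap G_k$, set

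$$Wx_{g,v}=\begin{cases}-H_gL\,\mathbf 1_k,&v\in I,\\ (H_g+5)L\,\mathbf 1_k,&v\notin I.\end{cases}$$

These entries are polynomially bounded. Choose $B$ to bound them and the inputs.

Since $I$ is independent, $W$ maps each vector of $\mathcal C_k$ to $y\mathbf 1_k$ for some $y\ge L$. Hence $x_k$ and all points of $\Lambda\mathcal C_k$ have loss at most $K\beta$ under label $k$. Under the same label, $x_l$ with $l\ne k$ has loss $L+O(1)$, and the origin has loss $\log K$. Thus

$$R_g=\beta Lr_g+O(\beta\sqrt L)\qquad(g\in G^+).$$

Using $t/N\le\beta$, we also have

$$R_g=\frac tN\big(H_gL+O(1)\big)+O(\beta)=\beta Lr_g+O(\beta)\qquad(g\in G^-).$$

Therefore

$$\mathrm{OPT}\le\beta L\big(\sigma(r)+o(1)\big). \tag{13}$$

**Step 5. The NO case.** We show that every $(W,b)$, with no bound on $W$, satisfies

$$\mathcal L\ge\beta L\big(\mu_+\cdot r-o(1)\big). \tag{14}$$

We may assume $\mathcal L\le\beta L\,\mu_+\cdot r$. Then $R_g\le\mathcal L/\mu_g^0=O(\beta L)$ for all $g$.

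For $l\ne k$, define the linear function $M_{kl}(x)=(Wx)_k-(Wx)_l$. We have

$$\log\big(1+e^{-M_{kl}(x)-\operatorname{sp}(b)}\big)\le\ell(Wx+b,k)\le\log\Big(1+\sum_{j\ne k}e^{-M_{kj}(x)+\operatorname{sp}(b)}\Big).$$

Every class has a cell in $G^+$. The four kinds of points in these cells give the following bounds for all $k\ne l$.

(a) At the origin, $\beta\sqrt L\,(\max_jb_j-b_k)=O(\beta L)$. Hence $\operatorname{sp}(b)=O(\sqrt L)$.

(b) The loss at $x_k$ with label $k$ is $O(\beta L)$. Hence $M_{kl}(x_k)\ge L-O(\sqrt L)$.

(c) The loss at $x_k$ with label $l$ is $O(L)$. Hence $M_{kl}(x_k)=O(L)$.

(d) For $x\in\mathcal C_k$, the loss at $\Lambda x$ with label $k$ is $O(\beta L|\mathcal C_k|)$. Hence, for large $J$,

$$M_{kl}(x)\ge-\frac{O(\beta L|\mathcal C_k|)+O(\sqrt L)}{\Lambda}\ge-1.$$

By (a) and (b), each $x_l$ has loss at least $L-O(\sqrt L)$ under any label other than $l$. So $R_g\ge\beta L(r_g-o(1))$ for $g\in G^+$.

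Now let $g\in G^-\cap G_k$. Call $v$ *active* if $M_{kl}(x_{g,v})<3L/2$ for some $l\ne k$. For each edge $vw$, the bounds (b) and (d) give

$$M_{kl}(x_{g,v})+M_{kl}(x_{g,w})\ge4M_{kl}(x_k)-1\ge3L.$$

The vertices made active by any one $l$ thus form an independent set. So at most $K\beta t$ vertices are active.

An inactive vertex has loss at most $Ke^{-3L/2+O(\sqrt L)}=O(\beta)$. For any vertex, (c), (d) and the second family in (12) give $M_{kl}(x_{g,v})\ge-O(H_gL)$ for all $l\ne k$, so its loss is $O(H_gL)$. Consequently,

$$R_g\le O(\beta)+\frac{K\beta t}{N}\,O(H_gL)=O(\beta+\beta^2L)=o(\beta L).$$

The inequality $\mathcal L\ge\mu\cdot R$ now gives (14).

By (11), we can fix a large $J$ and a rational $\tau>0$ such that the right side of (13) is at most $\tau$ and the right side of (14) exceeds $c\tau$. This proves (ii).

**Step 6. Sharpness in Theorem 1.** Only $\kappa>1$ needs an argument. Take any NO instance, such as a complete graph with $t\ge J$, and use the matrix of Step 4 with $I=\emptyset$. It gives $R_g\le\beta L(r_g+o(1))$ for every $g$. Since the weights in $U_+$ are nonnegative, $\inf\mathcal L_+\le\beta L(\sigma(r)+o(1))$. By (11) and (14), $\inf\mathcal L>c\inf\mathcal L_+$ for large $J$. This holds for every $1\le c<\kappa$. $\square$

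## C Proof of Theorem 3

**Step 1. Convexity.** If $U=U_+$, then $\mathcal L$ is a maximum of convex functions. Otherwise, some cell $g\in G_k$ has $\min_{\mu\in U}\mu_g=-a<0$. Take $b=0$, and let $s_\theta=\theta\mathbf 1_k$ on this cell and $s_\theta=0$ on all others. For $\theta>0$,

$$\mathcal L=\log K+a\Big(\log K-\log\big(1+(K-1)e^{-\theta}\big)\Big),$$

which is strictly concave. This proves (i).

**Step 2. No class is split.** Suppose $\mu\in U$ and $\nabla_b(\mu\cdot R)=0$. We claim that $\mu\ge0$.

Otherwise, the set $Y$ of classes having a negative cell is nonempty. Since no class is split, all cells of these classes have nonpositive weight. All remaining cells have nonnegative weight, and $Y$ is proper because the weights sum to one. By (4), the derivative of $\mu\cdot R$ in the direction $-\mathbf 1_Y$ is strictly negative. This contradiction proves the claim.

At a stationary point of an affine model, the associated maximizer $\mu$ is therefore nonnegative. The function $\mu\cdot R$ is convex, so the point minimizes it globally. Also, $\mu\cdot R\le\mathcal L_+\le\mathcal L$ everywhere, with equality at the point. The point is thus a global minimizer of both objectives.

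Now take any model, fix $\theta$, and normalize $b_K=0$. Let $b$ be a local minimizer of $\mathcal L(s_\theta+\cdot)$; one exists by (7). By Danskin's theorem, the directional derivative at $b$ is the support function of the compact convex set

$$\{\nabla_b(\mu\cdot R):\ \mu\in U\text{ attains the maximum at }b\}.$$

This support function is nonnegative, so the set contains zero. The preceding paragraph, with $\Theta=\{\theta\}$, shows that $b=b^*(s_\theta)$ and that the two objectives have a common value $F(\theta)$ there.

The map $\theta\mapsto b^*(s_\theta)$ is continuous, because the minimizer is unique and is locally bounded by (9). For either objective, $(\theta,b)$ is therefore a local minimizer exactly when $b=b^*(s_\theta)$ and $\theta$ is a local minimizer of $F$. In an affine model $F$ is convex, so these minimizers are global. This proves (ii).

**Step 3. Some class is split.** Relabel the classes so that some $\mu\in U$ has $\mu_g<0<\mu_h$ with $g,h\in G_K$. Use inputs $x=(x',x'')\in\mathbb R^K\times\mathbb R^K$ and the scores $s_\theta(x)=Tv$, where $v=x'+\theta x''$ and $T$ is large. Write $b=Ty$ with $y_K=0$.

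The loss under label $k$, divided by $T$, is within $(\log K)/T$ of

$$\max_l(v_l+y_l)-(v_k+y_k).$$

On the region $\|y\|_\infty\le1$, this expression provides three building blocks.

- It is zero when $v=2\cdot\mathbf 1_k$.
- For $k=K$, $l<K$ and $j\in\{0,1\}$, it equals $(j+y_l)_+$ when $v_l=j$, $v_K=0$, and the other entries are $-1$.
- For any affine function $\psi$, a point of mass $\eta$ with $v=-\eta^{-1}\psi(\theta)\mathbf 1_k$ contributes $\psi(\theta)_++O(\eta)$ to its cell.

Let $\omega=\mu_h/|\mu_g|$ and $D=(2-\mu_g)/|\mu_g|>1$, and take $a>0$ small. Using these blocks with rational masses, we can make $R/T$ approximate the following vector $\Psi$ uniformly on bounded parts of the region, to any accuracy:

$$\begin{aligned}
\Psi_g&=\big(1-a\omega(K-1)-D\theta\big)_++a\omega\sum_{l<K}(1+y_l),\\
\Psi_h&=(1-\theta)_++\frac2{\mu_h}(-\theta)_++2a\sum_{l<K}(y_l)_+,\\
\Psi_{g'}&=(1-\theta)_+\qquad(g'\ne g,h).
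\end{aligned}$$

At $(\theta,y)=(0,0)$ every entry is $1$, so $\sigma(\Psi)=1$. On a small closed ball around this point,

$$\sigma(\Psi)\ge\mu\cdot\Psi=1+|\theta|+a\mu_h\|y\|_1.$$

At $(\theta,y)=(1,0)$ the only nonzero entry is $\Psi_g=a\omega(K-1)$, so $\sigma(\Psi)<1/2$ for small $a$.

For a sufficiently accurate approximation, $\mathcal L/T=\sigma(R/T)$ attains its minimum over the ball at an interior point. The value there exceeds the value at $(1,0)$. This proves (iii). $\square$

## D Proof of Theorem 4

For $u$ with $\hat q\cdot u=0$, define

$$\Gamma'(\theta,u)=\min_b\ \max_i\big(\hat R_i(s_\theta+b)-u_i\big).$$

The minimum is attained, by (7). In an affine model, $\Gamma'$ is a partial minimum of a jointly convex function, so it is convex.

At a minimizing bias, all $n$ terms in the maximum are equal. Indeed, suppose term $i$ is below the maximum, and slightly lower the bias of a private class of domain $i$. By (4), the risk of every other domain strictly decreases, while term $i$ stays below the old maximum. This contradicts minimality.

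Hence $\hat R_i-u_i=\Gamma'$ for every $i$. Averaging with $\hat q$ shows that $\hat R=\Gamma'$ and that the profile is $u$. Any other bias with profile $u$ has $\hat R=\max_i(\hat R_i-u_i)\ge\Gamma'$. Therefore $\Gamma=\Gamma'$.

Finally, let the domains be the classes, and suppose $b$ and $b'$ give the same profile. Passing from $b'$ to $b$ then changes every class risk by the same amount. If $b-b'$ were not constant, the risk of a class maximizing $b_k-b'_k$ would strictly decrease, and the risk of a class minimizing it would strictly increase. So $b-b'$ is constant. $\square$
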